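# The Price of Finite Memory in Thermodynamic Learning: An Asymptotically Exact Worst-Case Law for Hidden Markov Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that extracts work from a patterned tape has to remember the pattern. We determine the worst-case cost of remembering too little. Let a binary tape come from a hidden Markov model with $m$ bits of hidden state, and let it be read once by an agent with $M$ bits or qubits of memory. When $m\to\infty$ with $m\le M\le 2^{o(m)}$, the best agent in the worst such environment dissipates $(1-o(1))\,(m/M)\,k_BT\ln2$ per symbol. The ε-machine agents of thermodynamic learning attain this value. No stochastic, externally clocked, or quantum agent improves on it asymptotically, even if it knows the model.

In the same regime, the same expression gives the largest work advantage of $m$ qubits over $M$ bits. Given ideal unitary control and quasistatic thermal operations, a quantum agent extracts nearly all the free energy of a specially constructed classical tape. Classical agents with exponentially more memory extract almost none of it. Outside this regime, we determine the worst-case memory requirement up to polylogarithmic factors.

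## I. Introduction

How large must an agent be to live off its environment? Maxwell's demon needs a single bit to profit from a single molecule. Its modern descendants, information ratchets [2], feed on long correlated sequences, and what they need depends on the correlations.

Boyd, Crutchfield, and Gu [1] turned this into a principle of learning. An efficient agent built on an ε-machine produces work equal, up to an additive constant and a choice of units, to that machine's log-likelihood. Selecting for work therefore selects for prediction. Their restriction to ε-machines rests on the *principle of requisite complexity* [3, 4]: an agent that wastes nothing must store its environment's causal states.

That demand usually cannot be met, since even a small hidden Markov model typically has infinitely many causal states [6]. Thermodynamic learning is accordingly carried out under a memory budget [5], and the principle does not say what the budget costs. Nor does it say whether ε-machines remain the right candidates. Reference [1] closes by asking, in particular, whether quantum memory makes better harvesters.

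We answer these questions in the worst case over binary hidden Markov environments. Suppose the environment has $m$ bits of hidden state and the agent has $M$, where $m$ is large and $m\le M\le2^{o(m)}$. Then the unavoidable dissipation is asymptotically $m/M$ Landauer units per symbol.

That $m/M$ suffices is essentially known, because a predictor can simply record the last $M$ symbols [7]. Our main result is that no other use of the memory does better, even by a constant factor. There are environments with free energy nearly $m/M$ that yield almost nothing to any $M$-qubit agent. In this sense, the memory needed to harvest a pattern can be the memory needed to generate it divided by its free-energy density.

Sections II and III fix the setting. Section IV gives the work that ε-machines guarantee, and Sec. V proves the converse. Section VI finds the largest quantum advantage, and Sec. VII treats very large memories. Section VIII reviews earlier work. The longer proofs are in the appendices.

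## II. Framework

Logarithms are base 2, and work is measured in units of $k_BT\ln2$. The symbol $H$ denotes Shannon or von Neumann entropy. Distances between states are trace distances, normalized to be at most 1. The sizes $m$ and $M$ are positive integers.

An *$m$-bit environment* is an irreducible hidden Markov model with at most $2^m$ states, together with a start distribution. It moves from $s$ to $s'$ and emits $y\in\{0,1\}$ with probability $Q_y(s,s')$. Its output $Y_0Y_1\cdots$ is stored in energetically degenerate cells. The free energy per symbol is
$$f=1-\lim_{L\to\infty}H(Y_{0:L})/L .$$

An *$M$-qubit agent* carries a degenerate memory $X$ of dimension at most $2^M$ from one cell to the next, and carries nothing else. The memory starts independent of the tape. In each cycle the agent interacts with one cell, a heat bath, and a work reservoir. On reading $y$ with memory state $\rho$, it applies a channel $\Lambda_y$ to the memory and produces mean work $\operatorname{tr}\rho W_y$.

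The only constraint is the Second Law. For every joint state $\sum_yp_y\,\rho_y\otimes|y\rangle\langle y|$ of memory and cell,
$$\sum_yp_y\operatorname{tr}\rho_yW_y\le1+H(X')-H(XY), \tag{1}$$
where $X'$ is the updated memory. The term 1 bounds the entropy of the outgoing cell.

The operations may change from cycle to cycle, so an external clock is free. They may also be designed with full knowledge of the environment's model. An *$M$-bit agent* is the special case in which the memory is classical, with possibly stochastic updates.

An agent's work rate is $\limsup_L\langle W\rangle/L$, where $\langle W\rangle$ is its mean work over $L$ cycles. For a given environment, let $w^{\rm c}_M$ and $w^{\rm q}_M$ be the suprema of this rate over $M$-bit and $M$-qubit agents. We study the *worst-case dissipations*
$$D^{\rm c}(m,M)=\sup\,(f-w^{\rm c}_M),\qquad D^{\rm q}(m,M)=\sup\,(f-w^{\rm q}_M),$$
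where the suprema run over $m$-bit environments. Clearly $D^{\rm q}\le D^{\rm c}$.

## III. Preliminaries

### A. Work from a Model

By an ε-machine $\theta$ we mean a start state, emission probabilities $\theta(y|x)$, and a deterministic update $x'=\epsilon(x,y)$. We do not require minimality.

Let $p_t$ be the machine's state distribution at time $t$ under its own output process. Reference [1] constructs a quasistatic classical agent with the same states whose work in cycle $t$ is
$$1+\log[p_t(x)\theta(y|x)]-\log p_{t+1}(x').$$
As there, the value $-\infty$ on inputs of model probability zero is understood as a limit. The sum telescopes, so the work on a word satisfies
$$W_\theta(y_{0:L})\ge L+\log\Pr\nolimits_\theta(y_{0:L}). \tag{2}$$
The same holds when the emission probabilities depend on time.

### B. Work Requires Prediction

Summing Eq. (1) over cycles gives, for any agent,
$$\langle W\rangle\le\sum_{t<L}\big[1-H(Y_t|X_t)\big]+H(X_L)-H(X_0). \tag{3}$$
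We call $1-H(Y_t|X_t)$ the *contribution* of symbol $t$. It lies in $[0,1]$.

Suppose $(X_t,Y_t)$ is within $\tau$ of a state in which the symbol is uniform and independent of the memory. Then no measurement of $X_t$ guesses $Y_t$ with probability above $\frac12+\tau$. Conditional entropy is at least minus the logarithm of the optimal guessing probability [27], so
$$1-H(Y_t|X_t)\le\log(1+2\tau)\le3\tau. \tag{4}$$

Finally, $X_t$ is obtained from $(X_0,Y_{0:t})$ by a channel. Data processing and the chain rule give
$$\sum_{t<L}H(Y_t|X_t)\ge H(Y_{0:L}|X_0). \tag{5}$$
Equations (3) and (5) hold even if $X_0$ is correlated with the tape. Together they show that $w_M^{\rm q}\le f$.

## IV. What ε-Machines Guarantee

**Theorem 1.** *In every $m$-bit environment, an ε-machine with at most $2^M$ states has work rate at least $f-m/M$. If $\mu'=(m+3\log M)/M<1$, some ε-machine with at most $2^M$ states has work rate at least*
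$$\frac{f-\mu'}{1-\mu'}-\frac1{M^2}.$$

*Proof.* For a word $u$, put $\phi(u)=-\log\max_s\Pr(u|s)$. This is nonnegative and does not decrease when $u$ is extended. For every length $\ell$ and every parsing $y=u_1u_2\cdots$,
$$\sum_{|u|=\ell}2^{-\phi(u)}\le2^m,\qquad-\log\Pr(y)\ge\sum_i\phi(u_i). \tag{6}$$

For the first claim, model the tape as independent words of length $M$, each generated from a uniformly chosen hidden state. The machine stores the current proper prefix, which takes $2^M-1$ values. It gives each word or prefix $u$ probability at least $2^{-m-\phi(u)}$. Hence
$$\Pr\nolimits_\theta(y_{0:L})\ge2^{-m\lceil L/M\rceil}\Pr(y_{0:L}),$$
and Eq. (2) applies.

For the second claim we use phrases of variable length, following Tunstall [10]. Put $\phi_*=(1-\mu')M$. Form the binary tree whose internal nodes are the words with $|u|<M^3$ and $\phi(u)<\phi_*$. By Eq. (6), it has fewer than $M^32^{m+\phi_*}=2^M$ internal nodes, and so at most $2^M$ leaves.

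Let the machine emit independent, uniformly chosen leaves, using the internal nodes as its states. Each leaf has length $M^3$ or satisfies $\phi\ge\phi_*$. Thus $y_{0:L}$ contains at most $-\log\Pr(y_{0:L})/\phi_*+L/M^3$ complete phrases. Each phrase, including a final incomplete one, lowers the log-likelihood by at most $M$. The work rate is therefore at least $1-(1-f)/(1-\mu')-M^{-2}$. ∎

Both likelihood bounds hold word by word. They therefore also bound the training work of the machine that thermodynamic learning selects from all those with at most $2^M$ states.

## V. Environments That Hide Their Free Energy

The machines above do little more than transcribe recent symbols. One might expect a well-designed recurrent memory to do far better. We now construct environments in which it cannot.

The idea is that the environment can decide in advance which parities of its output it will later repeat. It needs to store only those parities. The agent does not know which they are, and so has to store the output itself.

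### A. Hidden Parities

We need many parities specified by a short seed. Appendix A proves the following form of Trevisan's extractor [11, 12].

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $M$ be large enough, $1\le b\le\sqrt M$, and $M+M^{2/3}\le\ell\le2M$. Then there are $d\le C_0\log M$ and matrices $G_k\in\mathbb F_2^{b\times\ell}$, indexed by $k\in\{0,1\}^d$, such that the following holds.*

*Let $V$ be uniform on $\mathbb F_2^\ell$, let $X$ be any $M$-qubit system correlated with $V$, and let $K$ be a uniform seed independent of the pair. Then $(X,K,G_KV)$ is within $\xi=M^{-40}$ of $(X,K,U)$, where $U$ consists of $b$ independent fair bits.*

### B. Overlapping Checks

Fix $\delta\in(0,1)$ and put $g=\lceil10/\delta\rceil$. Assume
$$M\ge2,\qquad C\log M\le m\le M, \tag{7}$$
where $C=C(\delta)$ is large. This also forces $M$ to be large. Define
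$$b=\Big\lfloor\min\Big(\frac m{g^2},\sqrt M\Big)\Big\rfloor,\quad v=\Big\lfloor\frac{(1-1/g)m}b\Big\rfloor,\quad a=\Big\lceil\frac{M+M^{2/3}}{v-1}\Big\rceil,$$
and put $\ell=(v-1)a$ and $J=gv$. Note that $a\ge b$, because $(v-1)a\ge M\ge vb$.

A *block* consists of $J$ *frames* of $a$ bits each. Write $c_j$ for the first $b$ bits of frame $j$, and $V_j$ for the $v-1$ frames just before it. The block's *key* $K=(K_{v+1},\dots,K_J)$ consists of independent uniform seeds and has length $\kappa=(J-v)d$. For $j>v$, the word $c_j$ is a *check*:
$$c_j=c_{j-v}\oplus G_{K_j}V_j. \tag{8}$$
All other bits of the block are independent fair coins.

We record the sizes. For $C$ large,
$$d\le\frac b{2g^2},\qquad v\ge2g+1,\qquad(v-1)b\ge\Big(1-\frac2g\Big)m,\qquad\ell\le\Big(1+\frac1g\Big)M.$$
The last bound uses $\ell\le M+M^{2/3}+v$ and $v\le M/b$. It follows that $\kappa\le m/2g$, and hence
$$vb+\kappa+100\log M\le m. \tag{9}$$
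The block length $B=Ja$ lies between $gM$ and $M^2$. The fraction of check bits is
$$f_0=\Big(1-\frac1g\Big)\frac{(v-1)b}\ell\ge\Big(1-\frac4g\Big)\frac mM. \tag{10}$$

*A block can be generated with $m$ bits.* The generator stores its position, the key, and $v$ accumulators $A_j$ of $b$ bits, indexed modulo $v$. It draws the key on its first step. For $j\le v$, it copies $c_j$ into $A_j$ as it emits it.

Whenever it emits a bit of frame $j$, it updates $A_{j'}$ for every $j'$ with
$$\max(j,v)<j'\le\min(j+v-1,J).$$
The update adds the emitted bit times the corresponding column of $G_{K_{j'}}$. None of these accumulators is $A_j$. By linearity, $A_j$ holds $c_j$ when a frame $j>v$ begins, and the generator reads it out. After the block, the generator returns to a blank start state. Equation (9) bounds the total storage.

*A block's checks cannot be predicted with $M$ qubits.*

**Lemma 2.** *Suppose an $M$-qubit agent begins a block with its memory independent of the block's key and coins. Let $X$ be its memory at the start of a frame $j>v$. Then $(X,K,c_j)$ is within $\xi$ of $(X,K,U)$.*

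*Proof.* Given the key, any $v$ consecutive frames are jointly uniform. This is true of the first $v$ frames. If it is true of frames $j-v,\dots,j-1$, then $c_{j-v}$ is uniform and independent of $V_j$. By Eq. (8), so is $c_j$, and the claim follows for frames $j-v+1,\dots,j$.

Now condition on $c_{j-v}$ and on every seed except $K_j$. The window $V_j$ remains uniform. The seed $K_j$ has not yet affected the tape, so it is uniform and independent of $(V_j,X)$. Apply Lemma 1 and average over the conditioning. ∎

### C. The Memory–Dissipation Law

**Theorem 2.** *For each $\delta\in(0,1)$ there is a $C$ such that, under Eq. (7), some $m$-bit environment has*
$$f\ge(1-\delta)\frac mM\qquad\text{and}\qquad w^{\rm q}_M\le M^{-3}.$$
*This holds for every start distribution, including the stationary one. When the environment begins in its blank state, an ε-machine with at most $2^{(1+\delta)M}$ states extracts all of $f$.*

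*Proof.* Emit independent blocks, each with a new key. On its reachable states, the generator above is an irreducible $m$-bit model. A block is determined by its coins and its key, so
$$f\ge f_0-\kappa/B\ge(1-5/g)\,m/M.$$

Coins contribute zero to Eq. (3). By Lemma 2, each check is within $\xi$ of being uniform and independent of the memory at the start of its frame. Reading part of the check cannot increase this distance. By Eq. (4), each check bit contributes at most $3\xi$. So $w^{\rm q}_M\le3\xi\le M^{-3}$.

For another start distribution, condition on the time of the first return to the blank state. Only the first $B$ symbols are affected.

For the last claim, recall that the seeds are independent. The law of the next symbol given the past therefore depends only on the position in the block and the last $(v+1)a$ symbols. These can be updated deterministically, and they take at most $(1+1/g)^2M+2\log M\le(1+\delta)M$ bits. Equation (2) completes the proof. ∎

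Theorems 1 and 2 give the central result. As $m\to\infty$ with $M\ge m$ and $\log M=o(m)$,
$$\boxed{\;D^{\rm c}(m,M)\sim D^{\rm q}(m,M)\sim\frac mM\;} \tag{11}$$
where $\sim$ means that the ratio tends to 1.

The two theorems also determine how much work a given amount of free energy guarantees. Write $(x)_+=\max(x,0)$.

**Corollary.** *Let $m,M\to\infty$ with $m/M\to\mu\in(0,1)$, and fix $f_1\in[0,1]$. Over $m$-bit environments with $f\ge f_1$, the infima of $w^{\rm c}_M$ and of $w^{\rm q}_M$ both tend to*
$$\frac{(f_1-\mu)_+}{1-\mu}.$$

*Proof.* The lower bound follows from Theorem 1 and the option of doing nothing.

For the upper bound, put $\nu=(1-\delta)m/M$ and $\lambda=(f_1-\nu)_+/(1-\nu)$. In the environment of Theorem 2, replace the first $\lceil\lambda M^3\rceil$ of every $M^3$ blocks by zeros. Equation (9) leaves room for the extra counter. The free energy is at least $\lambda+(1-\lambda)\nu\ge f_1$. By Eq. (3), the work rate is at most $\lambda+2M^{-3}$. Take the limit, and then let $\delta\to0$. ∎

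## VI. Quantum-Enhanced Harvesters

Equation (11) shows that quantum memory does not help in the worst environment. In other environments it helps greatly.

There is a thermodynamic obstacle. Disposing of a quantum record costs work, and that cost can exceed what the record's predictions earn. We avoid this by using coherence only to learn the key of Eq. (8). The harvesting itself is classical and almost reversible.

Our quantum agent uses three standard idealized operations, each consistent with the Second Law:

1. A unitary on the degenerate memory and cell, at no work cost.
2. Quasistatic erasure of a qubit, at cost 1.
3. Quasistatic randomization of the cell under the estimate $(1-\gamma,\gamma)$. This yields $1+\log(1-\gamma)$ from a 0 and $1+\log\gamma$ from a 1 [1].

**Theorem 3.** *(a) In every environment, of any size, $w^{\rm q}_m\le w^{\rm c}_M+m/M$.*

*(b) For each $\delta\in(0,1)$ there is a $C$ such that, under Eq. (7), some $m$-bit environment with a fixed start state has*
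$$w^{\rm c}_M\le M^{-3}\qquad\text{and}\qquad w^{\rm q}_m\ge f-M^{-3}\ge(1-\delta)\frac mM.$$
*The quantum agent uses only operations 1–3 and needs no external clock.*

*Proof of (a).* Fix an $m$-qubit agent and a stretch of $M$ cycles. Let $F(u)$ be its largest mean work on the word $u$ over all initial memory states. Put $Z=\sum_u2^{F(u)}$ and $q(u)=2^{F(u)}/Z$.

Draw a word $U$ from $q$, and prepare the memory in a state attaining $F(U)$. Equations (3) and (5) give
$$\mathbb EF(U)\le M+m-H(UX_0)\le M+m-H(U).$$
Since $\mathbb EF(U)+H(U)=\log Z$, we have $Z\le2^{M+m}$.

A classical agent that stores the current prefix and uses the model $q$ earns $M+\log q(u)\ge F(u)-m$. Doing this on each successive stretch proves the claim. ∎

Appendix B proves (b). So in the regime of Eq. (11), *the largest work advantage of $m$ qubits over $M$ bits is asymptotically $m/M$.*

Two cases stand out. At equal memory, $M=m$, the quantum agent earns nearly a full Landauer unit per symbol, while classical agents earn almost nothing. At $M=\lfloor2^{m/C}\rfloor$, the quantum agent's share of the free energy tends to 1 as $m$ grows. The share of the exponentially larger classical agents tends to 0.

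## VII. Very Large Memories

Some upper limit on $M$ is necessary in Eq. (11). A large enough agent can store an approximate distribution over the environment's hidden states. The next theorem locates the crossover.

**Theorem 4.** *Write $n=2^m$.*

*(a) For all $m$ and $M$, $\;D^{\rm c}(m,M)\le16\cdot2^{-M/n}$.*

*(b) There is an absolute constant $C_1$ such that, if $M\ge2$ and $n\ge C_1M\log^3M$, then*
$$D^{\rm q}(m,M)\ge\frac1{C_1M\log^2M}.$$

Appendix C gives the proof. Up to logarithmic factors, worst-case dissipation falls as $1/M$ until the agent has about one bit per hidden *state*. Beyond that point it falls at least exponentially.

Combining this with Theorem 1, the memory that guarantees dissipation at most $\eta$ in all $n$-state environments is $\min(1/\eta,n)$, up to factors polylogarithmic in $n/\eta$. This holds for both bits and qubits.

## VIII. Earlier Limits on Memory

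The link between dissipation and imperfect prediction goes back to Still *et al.* [17]. For ratchets, it led to requisite complexity and the thermodynamics of modularity [3, 4], and Eq. (3) is a standard bound of that kind. Marzen and Crutchfield [6] studied how prediction error falls with memory for a fixed process. Equation (11) instead lets the environment grow along with the agent.

The closest predecessor is the work of Sharan, Kakade, Liang, and Valiant [7]. They showed that a window of length $(\log n)/\eta$ predicts any $n$-state hidden Markov model to within relative entropy $\eta$. The first part of Theorem 1 is a block version of their result. They also showed that windows cannot be shorter by more than a constant factor.

That lower bound leaves open whether a recurrent memory could be much smaller. Theorem 2 rules this out under Eq. (7), with the sharp constant and against quantum memory. Its proof bounds $H(Y_t|X_t)$, so it applies equally to the log-loss of any one-pass predictor with $M$ bits of state.

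Gerhold and Fiderer [8] proved a window bound for work extraction from quantum sources. They also found a one-qubit advantage when the inputs are nonorthogonal quantum states. Merhav [9] proved block bounds and a Kraft inequality for classical autonomous ratchets, and Theorem 3(a) is a quantum counterpart. Cifuentes *et al.* [22] showed that probabilistic and quantum automata predict no better than deterministic ones when the number of states is unrestricted.

Quantum energetics has also been studied for generating patterns and executing prescribed strategies [18, 19]. Exponential memory advantages are known for communication, data processing, and prediction [16, 20, 21]. Theorem 3(b) concerns net work from a classical tape, after every erasure has been paid for.

Our tools come from complexity theory and cryptography. Hiding a hash from an observer who cannot store its input is the idea behind bounded-storage cryptography [14] and the Nisan–Zuckerman generator [15]. The key delivery in Appendix B adapts the hidden-matching problem and its hypercontractive analysis [16]. What we add is the overlapping running sum of Eq. (8). It lets a generator use nearly all of its $m$ bits at all times, which gives the sharp constant. It also lets an informed agent harvest with negligible waste.

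## IX. Conclusion

For binary hidden Markov environments, and for large $m$ with $m\le M\le2^{o(m)}$, requisite complexity now has a quantitative form. The worst-case cost of finite memory is asymptotically $(m/M)\,k_BT\ln2$ per symbol. The ε-machines searched by thermodynamic learning attain this limit, so in the worst case nothing is lost to leading order by restricting to them. In particular environments, quantum agents can recover nearly the whole loss.

These results have limits. The extremal environments are engineered, and the constant $C(\delta)$ that our proof gives is very large. The quantum harvester assumes noiseless control. When $M$ is a fixed power of the number of hidden states, we have not found the leading constant. It remains open whether natural environments come close to these bounds.

## Appendix A: Proof of Lemma 1

The argument follows Refs. [11–13], specialized to a memory of bounded dimension.

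**One parity.** Let $t=2\lceil90\log M\rceil$, and regard $u\in\{0,1\}^t$ as a pair $(\alpha,\beta)$ of elements of $\mathbb F_{2^{t/2}}$. Following Ref. [23], define $h(u)\in\mathbb F_2^\ell$ by $h(u)_j=\operatorname{Tr}(\beta\alpha^j)$ for $0\le j<\ell$, where $\operatorname{Tr}$ is the field trace. For nonzero $z\in\mathbb F_2^\ell$,
$$\mathbb E_u(-1)^{h(u)\cdot z}=\Pr_\alpha\Big[\sum_jz_j\alpha^j=0\Big]\le\ell\,2^{-t/2}\le2M^{-89}. \tag{A1}$$

Let $E$ be a system of dimension $\Delta$ whose state is $\rho_z$ when $V=z$. Put
$$\sigma=\mathbb E_z\rho_z,\qquad R_u=\mathbb E_z(-1)^{h(u)\cdot z}\rho_z.$$
The distance from $(E,h(u)\cdot V)$ to $E$ together with an independent fair bit is $\frac12\|R_u\|_1$. Taking inverses on the support of $\sigma$, Hölder's inequality gives
$$\|R_u\|_1^2\le\operatorname{tr}\big(\sigma^{-1/2}R_u\sigma^{-1/2}R_u\big)=\mathbb E_{z,z'}(-1)^{h(u)\cdot(z+z')}\,\Gamma(z,z'),$$
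where $\Gamma(z,z')=\operatorname{tr}(\sigma^{-1/2}\rho_z\sigma^{-1/2}\rho_{z'})$.

The function $\Gamma$ is nonnegative and has mean 1. Since $\rho_z\le I$,
$$\mathbb E_z\Gamma(z,z)\le\mathbb E_z\operatorname{tr}(\sigma^{-1/2}\rho_z\sigma^{-1/2})\le\Delta.$$
Average over $u$, separate the terms with $z=z'$, and apply Eq. (A1) to the rest. This gives
$$\mathbb E_u\|R_u\|_1^2\le2M^{-89}+\Delta2^{-\ell}. \tag{A2}$$

**Nearly disjoint seeds** [24]. Divide $d=g_0t$ coordinates into $t$ groups of size $g_0$. Form $S_1,\dots,S_b$ independently, each by choosing one uniform coordinate from every group.

Two such sets share more than $s=\frac18\log M$ coordinates with probability at most $2^tg_0^{-s}$. For a large enough absolute constant $g_0$, this is below $1/M$. There are fewer than $M$ pairs, so some choice has all intersections of size at most $s$. Fix that choice, and let row $i$ of $G_k$ be $h(k|_{S_i})$.

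**Many parities.** Replace the bits of $G_KV$ by fair bits one at a time, from last to first. To bound the change at bit $i$, fix $K$ outside $S_i$ and put $u=K|_{S_i}$.

Each earlier bit depends on at most $s$ coordinates of $u$. All earlier bits can therefore be computed from $u$ and a table of at most $b2^s\le M^{5/8}$ bits, where the table depends only on $V$. Let $E$ consist of $X$ and this table. Then $\Delta\le2^{M+M^{5/8}}$, and $u$ is independent of $(E,V)$.

By data processing, Cauchy–Schwarz, and Eq. (A2), the change at bit $i$ is at most
$$\tfrac12\big(2M^{-89}+2^{M^{5/8}-M^{2/3}}\big)^{1/2}\le M^{-44}$$
for large $M$. Summing over the $b\le\sqrt M$ bits proves the lemma. ∎

## Appendix B: Proof of Theorem 3(b)

### 1. The Environment

Keep the parameters of Sec. V B, and let $N$ be the power of two in $[M^{12},2M^{12})$. The tape consists of independent *epochs*. Each epoch draws one key, emits a preamble, and then emits $S=M^{32}$ blocks. The blocks share the key and have independent coins.

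For each key bit $s$, the preamble contains $NM$ independent *trials*. A trial lists, in order:

1. Uniform strings $x,x'\in\{0,1\}^N$.
2. Uniform indices $i,i'\in\{1,\dots,N\}$, written with $\log N$ bits each.
3. The bit $z=x_i\oplus x'_{i'}\oplus s$.

A trial has at most $3N$ symbols, and $\kappa\le M$. So the preamble length $P$ and the epoch length $L_e=P+SB$ satisfy
$$P\le12M^{26},\qquad M^{33}\le L_e\le M^{35}.$$

A generator can draw $i$ and $i'$ in advance and accumulate the single parity $x_i\oplus x'_{i'}$. With the clock, this takes fewer than $100\log M$ bits. By Eq. (9), the result is an $m$-bit environment.

The blocks' coins are independent fair bits. Together with the preamble and the key, they determine the epoch. Hence
$$SBf_0-\kappa\le L_ef\le SBf_0+P. \tag{B1}$$
With Eq. (10), this gives $f-M^{-3}\ge(1-\delta)m/M$ for large $M$.

### 2. Classical Agents Do Not Learn the Key

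**One trial.** Condition on the key, and let $X'$ be the $M$-bit memory just after $x$ and $x'$ have been read. Write $\chi$ and $\chi'$ for the corresponding sign vectors, which are uniform. For each memory value $r$, put
$$\Omega_r=\mathbb E[\chi\chi'^{\mathsf T}\mid X'=r],\qquad\psi_r=\chi^{\mathsf T}\Omega_r\chi'/\|\Omega_r\|_F,$$
with $\psi_r=0$ if $\Omega_r=0$. Each $\psi_r$ is a polynomial of degree at most two with $\mathbb E\psi_r^2\le1$.

Bonami's inequality [25, Thm. 9.21] states that $\|\psi\|_p\le(p-1)\|\psi\|_2$ for $p\ge2$ and any polynomial $\psi$ of degree at most two in uniform signs. Taking $p=2M$,
$$\mathbb E\max_r\psi_r^2\le\Big(\sum_r\mathbb E|\psi_r|^p\Big)^{2/p}\le8M^2.$$
Also $\mathbb E\|\Omega_{X'}\|_F^2=\mathbb E\big[\|\Omega_{X'}\|_F\,\psi_{X'}\big]$. Cauchy–Schwarz then gives $\mathbb E\|\Omega_{X'}\|_F^2\le8M^2$.

A sign with mean $\beta$ has entropy at least $1-\beta^2$. Averaging over $i$, $i'$, and the key, we obtain
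$$1-H(z\mid X',i,i',K)\le8M^2/N^2.$$
The memory after the trial is a randomized function of $(X',i,i',z)$. The variables $x,x',i,i'$ are independent of the key and the earlier memory. By the chain rule, each trial increases the mutual information between key and memory by at most $8M^2/N^2$.

**The preamble.** That information is zero at the start of an epoch. After $\kappa NM$ trials it is at most $8M^4/N\le8M^{-8}$. By Pinsker's inequality, memory and key are then within $2M^{-4}$ of being independent.

**The blocks.** Suppose first that memory and key are exactly independent when a block begins. Replace its checks by fair bits, one check at a time from last to first.

When $c_j$ is replaced, all later frames are already fair coins. The final memory and the key are thus a randomized function of the triple $(X,K,c_j)$ in Lemma 2. So each replacement changes their joint law by at most $\xi$. Once all checks are replaced, the final memory is independent of the key.

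By the triangle inequality, each block therefore adds at most $J\xi$ to the distance from independence. Since $SJ\xi\le M^{-6}$, Lemma 2 shows that every check in the epoch is within $3M^{-4}$ of being uniform and independent of the memory. Equations (3) and (4) give
$$w^{\rm c}_M\le P/L_e+9M^{-4}\le M^{-3}.$$

### 3. A Quantum Agent Does

The agent has a clock, a $\kappa$-bit key register, the $v$ accumulators, an index register, a spare qubit, and a sensor of dimension $2N$. By Eq. (9), these fit in $m$ qubits. Each epoch begins with the registers blank.

**Learning.** In each trial, the agent prepares the sensor in uniform superposition and the spare qubit in $|1\rangle$. As $x$ and $x'$ pass, controlled phase flips produce
$$\frac1{\sqrt{2N}}\sum_k\big[(-1)^{x_k}|0,k\rangle+(-1)^{x'_k}|1,k\rangle\big].$$
The agent then copies $i$ and $i'$ to the index register. The sensor's squared overlap with
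$$|\varphi\rangle=\big(|0,i\rangle-(-1)^z|1,i'\rangle\big)/\sqrt2$$
is $0$ if $s=0$, and $1/N$ if $s=1$.

On reading $z$, the agent swaps the current key-register bit with the spare qubit, controlled on the projector $|\varphi\rangle\langle\varphi|$. It then erases the sensor, the index register, and the spare qubit.

If $s=0$, the register bit stays 0. If $s=1$, each trial sets it to 1 with probability $1/N$, and it then stays 1. So the stored key is wrong with probability at most $\kappa(1-1/N)^{NM}\le Me^{-M}$. The erasures in the preamble cost at most $mP$.

**Harvesting.** During a block, the agent updates its accumulators as the generator does, using controlled-NOT gates from the cell. This includes copying $c_j$ into $A_j$ for $j\le v$.

At each of the first $b$ positions of any frame $j$, it next adds the matching bit of $A_j$ to the cell. If the stored key is right, the cell is now 0. The agent applies operation 3 with $\gamma=M^{-5}$, whose mean yield is at least
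$$1+\log(1-\gamma)+Me^{-M}\log\gamma\ge1-3M^{-5}.$$

There are $Jb$ such steps per block. The accumulators are erased once per block, at cost $vb$, and $(J-v)b=Bf_0$. The key register is erased once per epoch, at cost at most $m$. The mean net work per epoch is therefore at least
$$SBf_0-3M^{-5}L_e-m(P+1).$$
By Eq. (B1), the work rate falls short of $f$ by at most
$$3M^{-5}+(m+1)(P+1)/L_e\le M^{-3}.\qquad∎$$

## Appendix C: Proof of Theorem 4

### 1. Storing a Distribution

We may assume $2^{M/n}\ge16$, since otherwise the bound exceeds 1. Put $k=\lfloor2^{M/n}/e\rfloor-2$, so that $k\ge2^{M/n}/6$.

The machine's states are probability vectors with each entry rounded *up* to a multiple of $1/(nk)$. Such a vector $p$ satisfies $\|p\|_1\le1+1/k$. The number of them is at most
$$\binom{n(k+2)}n\le[e(k+2)]^n\le2^M.$$

The machine starts from the rounded start distribution. In state $p$, it predicts $\theta(y|p)=\|pQ_y\|_1/\|p\|_1$ and moves to the rounding of $pQ_y/\|pQ_y\|_1$.

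Because the rounding is upward, induction gives
$$\Pr(y_{0:t}\text{ and hidden state }s\text{ at time }t)\le p_t(s)\prod_{j<t}\|p_jQ_{y_j}\|_1.$$
Hence $\Pr(y_{0:L})\le(1+1/k)^{L+1}\Pr_\theta(y_{0:L})$. By Eq. (2), the dissipation is at most $\log(1+1/k)\le16\cdot2^{-M/n}$. ∎

### 2. A Hidden Column

We adapt Shamir's hide-and-seek problem [26]. Put $r=\lceil40\log M\rceil$ and $N=144r^2M$, so that $r-1\ge2\log N$.

The tape consists of independent segments. Each draws a fair bit $z$ and a uniform offset $i\in\{1,\dots,N\}$, and has length $(r-1)N+i$. Positions $i,i+N,\dots,i+(r-1)N$ carry $z$. All other positions carry fair coins.

A generator stores only $z$ and the number of symbols left in the segment. It has at most $2rN+1=O(M\log^3M)$ states. Let $\bar L\le rN$ be the mean segment length. The random choices in a segment have entropy $\bar L-(r-1)+\log N$, so
$$f\ge\frac{r-1-\log N}{\bar L}\ge\frac{r-1}{2\bar L}.$$

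Fix all earlier offsets, and so the segment's start time. Divide the segment into rows of $N$ symbols. Imagine first that every row is fair, and let $\omega_j$ be the memory state after $j$ rows.

Let $e_j(i)$ be the distance between the joint state of that memory with bit $i$ of row $j$, and the product of $\omega_j$ with a fair bit. The bits of a row are independent, so their mutual informations with the memory sum to at most $M$. Pinsker's inequality gives $\mathbb E_i\,e_j(i)\le\sqrt{M/N}$.

Now take the true segment with offset $i$. We claim that after $j\le r-1$ rows, the joint state of the memory and $z$ is within $\sum_{j'\le j}e_{j'}(i)$ of the product of $\omega_j$ with a fair bit. Indeed, if the state were exactly this product, the next row would be fair and independent of the memory, with $z$ as its $i$th bit. The claim follows by induction and the triangle inequality.

Conditioning on the offsets can only increase the contributions in Eq. (3). Given the offsets, the coins and the first copy of $z$ contribute nothing. By Eq. (4), each later copy contributes on average at most $3r\sqrt{M/N}=\frac14$.

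Whether a segment begins before time $L$ depends only on earlier offsets. The expected number that do is $L/\bar L+o(L)$. Hence $w^{\rm q}_M\le(r-1)/(4\bar L)$, and
$$f-w^{\rm q}_M\ge\frac{r-1}{4rN}\ge\frac1{8N}.$$
Since $N=O(M\log^2M)$, this proves (b). ∎
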